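\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Sth}{\Sigma_{\rm th}}

\begin{document}

\title{Flat channels between threshold states:\\ connectivity and tree geometry in the pure spherical $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The threshold states of the pure spherical $p$-spin model have long been believed to be linked by flat channels. This paper proves that picture for every $p\ge3$ and describes the shape of the channels. A channel is a path along which the gradient is at most $\eta$, with $\eta\to0$ after $N\to\infty$. At the threshold energy, any two almost stationary configurations are joined by a channel whose length is bounded independently of $N$. At any fixed distance below the threshold, every channel is covered by a bounded number of small balls. For threshold channels that start at a typical local minimum and obey a fixed H\"older bound with exponent $\alpha>1/6$, minus the logarithm of the overlap is asymptotically a tree metric. Such channels cannot leave their starting point if $\alpha>1/2$, whereas channels with $\alpha=1/2$ do leave it. When they move monotonically away from the start, their overlaps obey the multiplicative rule of simple aging. Consequences for sequences of saddles with small barriers are derived. Paths that cross extensive barriers are not constrained by these results.
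\end{abstract}

\maketitle

A glassy system moves through its energy landscape either by climbing barriers or by drifting along directions in which the landscape is almost flat. Pacco, Biroli and Ros \cite{PBR} studied the first kind of motion in the pure spherical $3$-spin model. They computed the energy along paths between two stationary points that lie in a three-dimensional subspace built from the local Hessians. Between local minima these paths always rose above the threshold energy $\epsilon_{\rm th}$. This led them to ask whether distant minima can be connected by a sequence of saddles lying below $\epsilon_{\rm th}$.

Behind this question is an older picture of the second kind of motion. Kurchan and Laloux \cite{KL} attributed aging to almost flat directions of the landscape. Cavagna, Giardina and Parisi \cite{CGP} found that threshold states have arbitrarily close neighbors, and argued that they form a channel along which the aging system wanders. The static evidence for this picture comes from counting pairs \cite{CGP,RBC,KD} and triplets \cite{PRR} of stationary points. Such counts cannot show that nearby states chain together over macroscopic distances. Nor can they exclude rare channels below the threshold, or tell what a channel looks like.

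We settle these three points, the last one for channels that start at a typical minimum and are not too rough. The almost stationary configurations undergo a connectivity transition exactly at $\epsilon_{\rm th}$. At the transition the channels are tree-like and at least as rough as Brownian motion. In particular, no path in a subspace of fixed dimension can lead away from a typical minimum while remaining flat. For the question of \cite{PBR}, the results give a negative answer for long sequences of saddles with small barriers. We do not determine the optimal barrier among unrestricted paths, which may descend into deep basins on the way.\\

{\it The landscape and its stationary points.} Fix $p\ge3$. Configurations are unit vectors $x\in\mathbb R^N$, the overlap of $x$ and $y$ is $\ip xy$, and distances are Euclidean. With independent standard Gaussian couplings $J_{i_1\dots i_p}$, let
\begin{equation}
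H(x)=\frac1{\sqrt N}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mathbb E[H(x)H(y)]=\frac{\ip xy^p}{N}.
\end{equation}
The energy density in the normalization of \cite{PBR} is $\epsilon=-H/\sqrt2$. Thus $H$ measures \emph{depth}, and ``local minimum'' always refers to $\epsilon$. The threshold $\epsilon_{\rm th}$ corresponds to $H=E_*$, where
\begin{equation}
E_*=2\sqrt{\frac{p-1}{p}},\qquad \lambda=pE_*=2\sqrt{p(p-1)}.
\end{equation}
We write $\nabla H$ and $\nabla^2H$ for derivatives in $\mathbb R^N$. By homogeneity the gradient on the sphere is $g(x)=\nabla H(x)-pH(x)x$. ``With high probability'' means with probability tending to one as $N\to\infty$, all other parameters being fixed.

The complexity at the threshold is
\begin{equation}
\Sth=\tfrac12\log(p-1)-\frac{p-2}{p}>0 .
\end{equation}
The mean numbers of stationary points of each index are computed in \cite{ABC}, and the number below any level between the ground state and $\epsilon_{\rm th}$ concentrates around its mean \cite{Sub17}. It follows that with high probability there are $e^{N(\Sth+o(1))}$ local minima. All but an exponentially small fraction of them have $|H-E_*|\le\eta$, for any fixed $\eta>0$.

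Some facts about connectivity are known. There are no stationary points of index zero or one at a fixed distance above the threshold \cite{ABC}, so by Morse theory the sublevel sets there are connected. The paths obtained in this way need not be flat. Close to the ground state, each component of a sublevel set contains a single stationary point \cite{BSZ}. Kent-Dobias has given evidence that very persistent random walkers detect a change of topology at $\epsilon_{\rm th}$ \cite{KD2}.\\

{\it Flat configurations and channels.} For $\eta,\delta>0$ define the subsets of the sphere
\begin{equation}
\M(\eta)=\{x:\ |\nabla H(x)-\lambda x|\le\eta\},\qquad
\D(\delta,\eta)=\{x:\ |g(x)|\le\eta,\ H(x)\ge E_*+\delta\}.
\end{equation}
Since $|\nabla H(x)-\lambda x|^2=|g(x)|^2+p^2(H(x)-E_*)^2$, the set $\M(\eta)$ consists of the almost stationary configurations at the threshold. It contains almost all local minima. The set $\D(\delta,\eta)$ is its analogue below the threshold. A \emph{channel} is a continuous path $x(t)$ in one of these sets, and we write $q(s,t)=\ip{x(s)}{x(t)}$. The path may be chosen with full knowledge of the couplings.

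An \emph{$r$-cluster} of a set is a class of its points that can be joined, within the set, by finitely many jumps of length at most $r$. Every connected component lies in one $r$-cluster. A pseudometric $d$ on $[0,1]$ is a \emph{tree pseudometric} if the products $(s|t)=\frac12[d(0,s)+d(0,t)-d(s,t)]$ satisfy
\begin{equation}\label{eq:tree}
(s|u)\ge\min\{(s|t),(t|u)\}\qquad\text{for all }s,t,u.
\end{equation}
This is the usual condition for $d$ to be the distance between points of a real tree.\\

{\it Results.} The first two theorems locate the transition.

\begin{theorem}[The threshold states are connected]\label{th:conn}
Let $\eta>0$ and $t_0<\infty$. There is $\ell=\ell(p,\eta)<\infty$ such that, with high probability:

(i) any two points of $\M(\eta/2)$ are joined by a path in $\M(\eta)$ of length at most $\ell$;

(ii) every point of $\M(\eta/2)$ is the start of a path $x:[0,t_0]\to\M(\eta)$ with
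\[
|q(s,t)-e^{-|s-t|}|\le\eta,\qquad |x(s)-x(t)|\le3|s-t|^{1/2}\qquad\text{for all }s,t.
\]
\end{theorem}

\begin{theorem}[Channels below the threshold are bounded]\label{th:deep}
For every $\delta>0$ there is $r_0>0$ with the following property. For each $r\in(0,r_0]$ there are $\eta>0$ and $K<\infty$ such that, with high probability, every $r$-cluster of $\D(\delta,\eta)$ is covered by $K$ balls of radius $r$.
\end{theorem}

Theorem~\ref{th:deep} applies to all clusters, including the rare ones. So the number of macroscopically distinct states that can be reached without leaving the flat set is bounded below the threshold, while at the threshold one reaches all threshold states. The third theorem shows that the form of the channels in Theorem~\ref{th:conn}(ii) is forced by the landscape.

\begin{theorem}[Tree geometry]\label{th:tree}
Let $\alpha\in(1/6,1]$, $L<\infty$ and $\tau>0$. There are $\eta,c>0$ such that, with high probability, the following holds for all stationary points $x_0\in\M(\eta)$ with at most $e^{N(\Sth-c)}$ exceptions. Let $x:[0,1]\to\M(\eta)$ be any path with $x(0)=x_0$ and
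\begin{equation}\label{eq:holder}
|x(s)-x(t)|\le L|s-t|^\alpha\qquad\text{for all }s,t.
\end{equation}

(i) There is a tree pseudometric $d$ such that $|q(s,t)-e^{-d(s,t)}|\le\tau$ for all $s,t$.

(ii) If $\alpha>1/2$, then $q(s,t)\ge1-\tau$ for all $s,t$.

(iii) If $t\mapsto q(0,t)$ is non-increasing, then $|q(s,u)-q(s,t)q(t,u)|\le\tau$ for all $s\le t\le u$.
\end{theorem}

The exceptions are an exponentially small fraction of the local minima. By Theorem~\ref{th:conn}(ii), the exponent $1/2$ in (ii) cannot be lowered. The rule in (iii) is that of the Cugliandolo--Kurchan aging solution \cite{CK}. Here it is obtained without any equation of motion.

To apply these results to sequences of saddles, call a \emph{route} a finite sequence of stationary points together with gradient lines joining consecutive ones. Its \emph{barriers} are the differences $|\Delta H|$ between consecutive stationary points.

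\begin{corollary}\label{cor}
(a) For $\delta,r>0$ there are $w>0$ and $K<\infty$ such that, with high probability, every route with $H\ge E_*+\delta$ and with all barriers at most $w$ is covered by $K$ balls of radius $r$.

(b) For $L,\tau>0$ there are $w,c>0$ such that, with high probability and for all but $e^{N(\Sth-c)}$ starting points, every route with $|H-E_*|\le w$ and length at most $L$ keeps overlap at least $1-\tau$ with its start.

(c) For $k\in\mathbb N$ and $\tau>0$ there are $\eta,c>0$ such that, with high probability and for all but $e^{N(\Sth-c)}$ stationary starting points, every path in $\M(\eta)$ that lies in a $k$-dimensional subspace keeps overlap at least $1-\tau$ with its start.
\end{corollary}

{\it The underlying Gaussian tensor problem.} Theorem~\ref{th:tree} rests on a counting bound that is explicit for any number of points. Take threshold states $x_1,\dots,x_n$, each at distance $r$ from the span of the previous ones. The restriction of $H$ to their span is a symmetric tensor $T$. Stationarity forces a component $T_0$ of $T$, which depends only on the overlaps. In Appendix~\ref{app:count} we show that the complexity of such chains is at most
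\begin{equation}\label{eq:complexity}
\Sth+Cnr^6-\tfrac12\|T-T_0\|^2 .
\end{equation}
For $n=2$ the term $r^6$ has the order of the cubic pseudogap found in \cite{KD}. A path obeying \eqref{eq:holder} is resolved by $n=O(r^{-1/\alpha})$ points, so $nr^6\to0$ when $\alpha>1/6$. A typical starting point already accounts for the entropy $\Sth$, and therefore $T\approx T_0$. In Appendix~\ref{app:tree} we show that $T_0$ is at most $E_*+o(1)$ on unit vectors, and that the overlaps of the vectors attaining this value are tree-like.

Several ingredients have precedents. The elementary move in Theorem~\ref{th:conn} is the Hessian step of Subag \cite{Sub21}; we add control of the gradient and perform the move continuously along a whole path. Theorem~\ref{th:deep} uses an idea of Sellke \cite{Sel}: below the threshold there are boundedly many soft directions, so a state can be followed with few choices as the couplings are resampled. The bound on $T_0$ is related to the variational characterization of the algorithmic threshold by Huang and Sellke \cite{HS}. What we need from it is the case of equality.\\

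{\it Discussion.} Ref.~\cite{PBR} found that the softest mode at a minimum is a poor guide to low paths. For flat paths at the threshold, the results above explain why. Soft modes do generate channels, but only if a new soft direction is chosen after every small step. A step of length $h$ then lowers the overlap by a fraction of order $h^2$. Theorem~\ref{th:tree}(ii) shows that no smoother motion remains flat. In particular, for a typical starting minimum the length $\ell$ in Theorem~\ref{th:conn}(i) must diverge as $\eta\to0$.

Below the threshold, Corollary~\ref{cor}(a) shows that a sequence of saddles can only travel far by crossing extensive barriers again and again. Whether such a sequence can join two given deep minima is not decided here. We also do not know whether the restriction $\alpha>1/6$ is necessary. Finally, the rule in Theorem~\ref{th:tree}(iii) relies on the homogeneity of the pure model, and it would be interesting to find its replacement in mixed models.

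\begin{thebibliography}{99}
\bibitem{PBR} A. Pacco, G. Biroli and V. Ros, \emph{Curvature-driven pathways interpolating between stationary points: the case of the pure spherical 3-spin model}, arXiv:2311.18411.
\bibitem{KL} J. Kurchan and L. Laloux, J. Phys. A {\bf 29}, 1929 (1996).
\bibitem{CGP} A. Cavagna, I. Giardina and G. Parisi, J. Phys. A {\bf 30}, 7021 (1997).
\bibitem{RBC} V. Ros, G. Biroli and C. Cammarota, \emph{Complexity of energy barriers in mean-field glassy systems}, arXiv:1809.05440.
\bibitem{KD} J. Kent-Dobias, \emph{Arrangement of nearby minima and saddles in the mixed spherical energy landscapes}, arXiv:2306.12779.
\bibitem{PRR} A. Pacco, A. Rosso and V. Ros, \emph{Triplets of local minima in a high-dimensional random landscape}, arXiv:2410.18010.
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y, Comm. Pure Appl. Math. {\bf 66}, 165 (2013).
\bibitem{Sub17} E. Subag, Ann. Probab. {\bf 45}, 3385 (2017).
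\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni, Comm. Pure Appl. Math. {\bf 73}, 1732 (2020).
\bibitem{KD2} J. Kent-Dobias, \emph{Very persistent random walkers reveal transitions in landscape topology}, arXiv:2505.16653.
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. {\bf 71}, 173 (1993).
\bibitem{Sub21} E. Subag, Comm. Pure Appl. Math. {\bf 74}, 1021 (2021).
\bibitem{Sel} M. Sellke, \emph{Tight low degree hardness for optimizing pure spherical spin glasses}, arXiv:2504.04632.
\bibitem{HS} B. Huang and M. Sellke, Comm. Pure Appl. Math. {\bf 78}, 60 (2025).
\bibitem{BG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields {\bf 108}, 517 (1997).
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009).
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834 (Springer, 2004).
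\end{thebibliography}

\appendix

\section{Statistics of the Hessian matrices}\label{app:hess}

Constants $C,c$, and those implicit in $O(\cdot)$, never depend on $N$. Let ${\sf sc}$ be the semicircle law on $[-\lambda,\lambda]$. The following uniform estimates are standard; see also \cite{Sub21,Sel}.

\begin{lemma}\label{lem:good}
There is $C_0=C_0(p)$, and for each $\kappa>0$ there is $K(\kappa)$, such that the following event $\G(\kappa)$ has high probability.

(G1) $\|\nabla^kH(x)\|_{\rm op}\le C_0$ for $0\le k\le4$ and $|x|\le2$.

(G2) For every unit $x$, at most $K(\kappa)$ eigenvalues of $\nabla^2H(x)$ lie outside $[-\lambda-\kappa,\lambda+\kappa]$.

(G3) For every unit $x$, the empirical spectral distribution of $\nabla^2H(x)$ is within $\kappa$ of ${\sf sc}$ in the bounded-Lipschitz distance.
\end{lemma}

\begin{proof}
(G1) is the usual bound on the operator norm of a Gaussian tensor \cite[Cor.~59]{BSZ}. For fixed $x$, the compression of $\nabla^2H(x)$ to $x^\perp$ is a GOE matrix with limiting spectrum ${\sf sc}$. The probability that it has $k$ eigenvalues above $\lambda+\kappa/2$, or $k$ below $-\lambda-\kappa/2$, is at most $e^{-kc(\kappa)N}$ for large $N$ \cite[Thm.~A.9]{ABC}. A fixed deviation of its spectral distribution has probability at most $e^{-cN^2}$ \cite{BG}. Take a union bound over a $\kappa/(4C_0)$-net of the sphere, which has $e^{O(N)}$ points, with $k$ large. Interlacing, (G1) and Weyl's inequality extend the bounds to all $x$.
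\end{proof}

We use two classical integrals. For $\mu>\lambda$, the function $\chi(\mu)=\int(\mu-s)^{-1}{\sf sc}(ds)$ satisfies
\begin{equation}\label{eq:chi}
\chi^{-1}+p(p-1)\chi=\mu,\qquad \chi^{-1}-p(p-1)\chi=\sqrt{\mu^2-\lambda^2}.
\end{equation}
Moreover
\begin{equation}\label{eq:Lambda}
\Lambda:=\int\log|\lambda-s|\,{\sf sc}(ds)=\tfrac12\log\big(p(p-1)\big)+\tfrac12 .
\end{equation}

\section{Construction of the channels: proof of Theorem \ref{th:conn}}\label{app:conn}

Put $v(x)=\nabla H(x)-\lambda x$. Fix a small $h>0$, and work on $\G(\kappa)$ with $\kappa\le h^2$ small enough in terms of $h$. In this appendix $C$ depends only on $p$.

\subsection{One soft step}

Call a unit vector $e\perp x$ \emph{soft at $x$} if
\begin{equation}\label{eq:soft}
|\nabla^2H(x)e-\lambda e|\le Ch^2,\qquad
\nabla^3H(x)[v,e,e]\le(p-2)\lambda\ip vx+Ch,\qquad v=v(x).
\end{equation}
There is a subspace $W(x)\subset x^\perp$, of dimension at least $c(h)N$, all of whose unit vectors are soft. To see this, start from the spectral subspace of $\nabla^2H(x)$ for $[\lambda-h^2,\lambda+h^2]$, which has dimension proportional to $N$ by (G3). Impose orthogonality to $x$, and to the eigenvectors of $\nabla^2H(x+hv)$ with eigenvalue above $|x+hv|^{p-2}(\lambda+\kappa)$. By (G2) and homogeneity these are at most $K(\kappa)+1$ conditions. A unit vector $e$ in the resulting subspace satisfies the first inequality in \eqref{eq:soft}, and
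\[
\lambda+h\nabla^3H(x)[v,e,e]-Ch^2\le\ip e{\nabla^2H(x+hv)e}\le\lambda+(p-2)\lambda h\ip vx+Ch^2 .
\]
This gives the second inequality.

Let $e$ be soft at $x$ and set $x'=\sqrt{1-h^2}\,x+he$. Expand $\nabla H(x')$ using homogeneity. The terms of order $h$ cancel in $v(x')$, and
\[
v(x')=\Big(1-\frac{p-1}2h^2\Big)v(x)+\frac{h^2}2\Big(\nabla^3H(x)[e,e,\cdot]-(p-2)\lambda x\Big)+O(h^3).
\]
Squaring and using \eqref{eq:soft} gives $|v(x')|^2\le(1-(p-1)h^2)|v(x)|^2+Ch^3$. After any $k$ soft steps $x_0,x_1,\dots,x_k$ we therefore have
\begin{equation}\label{eq:contract}
|v(x_k)|^2\le e^{-(p-1)kh^2}|v(x_0)|^2+Ch .
\end{equation}
By (G1), $v$ changes by $O(h)$ along the geodesic arc between consecutive points. If $h$ is small in terms of $\eta$, every such polygonal path that starts in $\M(\eta/2)$ stays in $\M(\eta)$.

\subsection{Proof of (ii)}

Choose each direction in $W(x_k)$ orthogonal to $x_0,\dots,x_k$. Then $\ip{x_j}{x_k}=e^{-|j-k|\Delta}$ with $\Delta=-\frac12\log(1-h^2)$. Put $x(k\Delta)=x_k$ and interpolate along geodesics at constant speed. Then $q(s,t)=e^{-|s-t|}+O(h)$.

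Each arc has length at most $\sqrt{2\Delta}$. Hence $|x(s)-x(t)|\le\sqrt{2|s-t|}$ when $s$ and $t$ lie in one arc. The same bound holds when both are multiples of $\Delta$. A general interval splits into at most three such pieces, which gives the H\"older constant $\sqrt6\le3$.

\subsection{Proof of (i)}

A soft step can be performed continuously along any Lipschitz path $x(s)$, $s\in[0,1]$. Take a uniform partition $(s_j)$ such that the path moves by at most $h^2$ on each interval. Choose unit vectors $e_j\in W(x(s_j))$ successively, with $e_{j+1}$ orthogonal to $e_j$ and to $\nabla^3H(x(s_j))[v(x(s_j)),e_j,\cdot]$. On $[s_j,s_{j+1}]$, rotate from $e_j$ to $e_{j+1}$ along $\cos\vartheta\,e_j+\sin\vartheta\,e_{j+1}$. Project this vector on $x(s)^\perp$ and normalize it, which changes it by $O(h^2)$. Call the result $e(s)$.

The cross term in the second inequality of \eqref{eq:soft} vanishes at $x(s_j)$ by construction. By (G1), $e(s)$ is therefore soft at $x(s)$, with a larger constant $C$. The new path $\sqrt{1-h^2}\,x(s)+he(s)$ has a Lipschitz constant bounded in terms of $p$, $h$ and that of $x(s)$.

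Given $x,y\in\M(\eta/2)$, start from a geodesic $x_0(s)$ between them, on which $|v|\le C$. Repeat the operation $k$ times, where $k=k(p,\eta,h)$ is so large that \eqref{eq:contract} puts the whole path $x_k(s)$ in $\M(\eta)$. Now follow the polygon $x_0(0),\dots,x_k(0)$, then the path $x_k(s)$, then the polygon $x_k(1),\dots,x_0(1)$. This joins $x$ to $y$ in $\M(\eta)$, with length bounded independently of $N$. \qed

\section{Resampling the couplings: proof of Theorem \ref{th:deep}}\label{app:deep}

Put $a=p\delta/3$ and $I=[\lambda+3a,pC_0]$. On $\G(\kappa)$, every $x\in\D(\delta,\eta)$ has $pH(x)\in I$. Let $r_1=\min\{1/4,a/(2C_0)\}$ and $r_0=r_1/8$. Constants in this appendix may depend on $p$ and $\delta$.

\subsection{A short list of candidates}

Call $(z_1,\dots,z_n)$ \emph{$\zeta$-admissible} for $H$ if the following three conditions hold:
\begin{itemize}
\item $\big||z_i|-1\big|\le r_1/2$ for all $i$;
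\item each $z_i$ with $i>1$ is within $r_1/2$ of an earlier $z_j$;
\item for each $i$ there is $\mu_i\in I$ with $|\mu_iz_i-\nabla H(z_i)|\le\zeta$.
\end{itemize}

\begin{lemma}\label{lem:list}
Let $\zeta$ be small and let $H\in\G(a/2)$. There is a list of at most $C_{n,\zeta}(5/\zeta)^N$ tuples such that every $\zeta$-admissible tuple is within $C\zeta$, point by point, of a tuple in the list. The constant $C$ does not depend on $n$ or $\zeta$.
\end{lemma}

\begin{proof}
Let $\big||z_0|-1\big|\le r_1$ and $\mu\in I$. By (G1) and (G2), the matrix $A=\mu-\nabla^2H(z_0)$ has at most $K(a/2)$ eigenvalues below $a$. Let $\Pi$ project on the corresponding eigenvectors. Suppose that $z$ and $z'$ lie in the set
\[
Y=\{z:\ |z-z_0|\le r_1,\ |\mu z-\nabla H(z)|\le3\zeta\}.
\]
Then $|A(z-z')|\le6\zeta+\frac a2|z-z'|$, and hence
\[
|z-z'|\le2|\Pi(z-z')|+12\zeta/a .
\]
As $\Pi$ has bounded rank, $Y$ is covered by a number of balls of radius $C\zeta$ that does not depend on $N$.

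Approximate $z_1$ by a point of a $\zeta$-net of the ball of radius $2$. For each later $z_i$, specify its earlier neighbor $z_j$ and a point $\mu$ of a $\zeta$-grid of $I$ close to $\mu_i$. Apply the covering above with $z_0$ equal to the approximation already chosen for $z_j$. Each of these steps involves a number of choices independent of $N$.
\end{proof}

For a function $F$ put
\[
S(F;z,z')=\ip{\nabla F(z)-\nabla F(z')}{z-z'} .
\]

\begin{lemma}\label{lem:indep}
Let $H_0,H_1$ be independent copies of $H$. There is $C$ such that the following holds for all small $\zeta$ and all $u\ge C\zeta$. For some $n=n(\zeta,u)$, with high probability no $\zeta$-admissible $n$-tuple for $H_0$ satisfies $S(H_1;z_i,z_j)\ge2u$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Condition on $H_0\in\G(a/2)$. If $H_1$ satisfies (G1), such a tuple gives a tuple $(y_i)$ in the list with $S(H_1;y_i,y_j)\ge u$ for all $i\ne j$.

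Fix a tuple in the list and an integer $k$. For $n$ large in terms of $k$, Ramsey's theorem provides $2k$ of its points whose mutual inner products all lie in an interval of length $1/k$. Group them into pairs $(y_l,y_l')$, $l\le k$. Then $|\ip{y_l-y_l'}{y_j-y_j'}|\le2/k$ for $j\neq l$. Consequently the tensor
\[
\Psi=\frac1k\sum_{l\le k}\big(y_l^{\otimes(p-1)}-y_l'^{\otimes(p-1)}\big)\otimes(y_l-y_l')
\]
has $\|\Psi\|^2\le C/k$. The average $k^{-1}\sum_lS(H_1;y_l,y_l')$ is a centered Gaussian variable of variance at most $p^2\|\Psi\|^2/N$. It is at least $u$ with probability at most $e^{-cku^2N}$. Choose $k$ with $cku^2>1+\log(5/\zeta)$ and sum over the list.
\end{proof}

\subsection{A large cluster would be correlated with the noise}

Fix $r\le r_0$. Let $\theta>0$ be small in terms of $r$, let $\eta=\theta^2$, and let $\kappa\le a/2$ be small in terms of $r$. With $H'$ an independent copy of $H$, the functions
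\[
H_0=\cos\theta\,H-\sin\theta\,H',\qquad H_1=\sin\theta\,H+\cos\theta\,H'
\]
are independent copies of $H$.

Suppose that $H\in\G(\kappa)$ and that some $r$-cluster of $\D(\delta,\eta)$ is not covered by $n$ balls of radius $r$. We can then pick points $x_1,\dots,x_n$ in it such that the distance of each $x_i$ from the set of earlier points lies in $(r,2r]$. Condition on $H$ and fix these points. Below, $o(1)$ denotes a term tending to zero in probability over $H'$, uniformly in $H$. We may assume that $H'$ satisfies (G1).

Let $\mu_i=pH(x_i)$ and $A_i=\mu_i-\nabla^2H(x_i)$. Let $\Pi_i$ project on the eigenvectors of $A_i$ with eigenvalue below $a$; its rank is at most $K(\kappa)$. Let $R_i$ be the inverse of $A_i$ on the complementary subspace, extended by zero, so that $\|R_i\|\le1/a$. Define
\[
w_i=\nabla H'(x_i),\qquad z_i=x_i-\theta R_iw_i .
\]
Taylor expansion gives
\[
\mu_iz_i-\nabla H_0(z_i)=-g(x_i)+\theta\,\Pi_iw_i+O(\theta^2).
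\]
The covariance matrix of $w_i$ has norm $O(1/N)$, so $\Pi_iw_i=o(1)$. Thus, with high probability, $(z_i)$ is $\zeta$-admissible for $H_0$ with $\zeta=C\theta^2$.

Take $i\ne j$ and put $q=\ip{x_i}{x_j}$. A second Taylor expansion gives
\begin{align}
S(H_1;z_i,z_j)={}&S(H';x_i,x_j)+\theta\,S(H;x_i,x_j)-\theta\ip{w_i-w_j}{R_iw_i-R_jw_j}\nonumber\\
&-\theta\ip{\nabla^2H'(x_i)R_iw_i-\nabla^2H'(x_j)R_jw_j}{x_i-x_j}+O(\theta^2).\label{eq:expand}
\end{align}
The first term is $o(1)$, and $S(H;x_i,x_j)=(\mu_i+\mu_j)(1-q)+O(\eta)$.

The other terms are bilinear forms in Gaussian vectors. Differentiating the covariance of $H'$ shows that, up to matrices of bounded rank and norm $O(1/N)$,
\[
{\rm Cov}(w_i,w_j)=\frac{p\,q^{p-1}}N\,{\rm Id},\qquad
{\rm Cov}\big(\nabla^2H'(x_i)y,\,w_i\big)=\frac{p(p-1)\ip y{x_i}}N\,{\rm Id}
\]
for bounded $y$. The first formula also holds for $i=j$, with $q=1$. The bilinear forms have variance $O(1/N)$. With $\chi_l=N^{-1}{\rm Tr}R_l$, equation \eqref{eq:expand} becomes
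\[
S(H_1;z_i,z_j)=\theta\sum_{l\in\{i,j\}}\Big[(1-q)\big(\mu_l-p(p-1)\chi_l\big)-p\chi_l(1-q^{p-1})\Big]+O(\theta^2)+o(1).
\]
By (G2) and (G3), $\chi_l$ is arbitrarily close to $\chi(\mu_l)$ when $\kappa$ is small. Replace it by $\chi(\mu_l)$, and use \eqref{eq:chi} together with $1-q^{p-1}\le(p-1)(1-q)$. Each bracket is then at least
\[
(1-q)\sqrt{\mu_l^2-\lambda^2}\ge3a(1-q).
\]
Since $2(1-q)>r^2$, we obtain with high probability
\[
S(H_1;z_i,z_j)\ge2ar^2\theta\qquad\text{for all }i\neq j .
\]

The choice of $\theta$ and $\kappa$ did not depend on $n$. For small $\theta$, Lemma~\ref{lem:indep} applies with $\zeta=C\theta^2$ and $u=ar^2\theta$; take $n$ from that lemma. We have shown that a cluster not covered by $n$ balls produces, with conditional probability tending to one, an event whose probability tends to zero. Such a cluster therefore exists with vanishing probability. \qed

\section{The complexity of chains of threshold states}\label{app:count}

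\subsection{The forced component of the landscape}

Put $m=p-1$. Tensors carry the Hilbert--Schmidt inner product, and we write $T(y)=\ip T{y^{\otimes p}}$. Let $x_1,\dots,x_n$ be linearly independent unit vectors, and let $U_k$ be the span of the first $k$ of them.

Gram--Schmidt applied to $(x_k)$ gives orthonormal vectors $e_k$. Applied to $(x_k^{\otimes m})$, it gives orthonormal symmetric tensors $f_k$. Define
\[
r_k=\ip{x_k}{e_k},\qquad s_k=\ip{x_k^{\otimes m}}{f_k},\qquad \rho_k=\frac{m\,r_k^2}{s_k^2},\qquad t_k={\rm Sym}(f_k\otimes e_k).
\]
The sequence is an \emph{$r$-chain} if $r_k=r$ for all $k\ge2$. Let $T$ be the symmetric tensor on $U_n$ with $T(y)=H(y)$ for $y\in U_n$, and set
\begin{equation}\label{eq:T0}
T_0=\sum_{k=1}^nc_kt_k,\qquad c_k=\sqrt p\;\frac{2\sqrt{\rho_k}}{1+\rho_k}\le\sqrt p .
\end{equation}
Note that $\rho_1=m$ and $c_1t_1=E_*x_1^{\otimes p}$.

\begin{lemma}\label{lem:alg}
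(a) $s_k\ge r_k$, and $\rho_k\le1+Cr_k^2$ when $r_k\le1/2$.

(b) $\|T_0\|^2=\sum_k4\rho_k/(1+\rho_k)$.

(c) If all $x_k\in\M(\eta)$ and all $r_k\ge r$, then $\|T\|^2=\|T_0\|^2+\|T-T_0\|^2+O_{n,r}(\eta)$.
\end{lemma}

\begin{proof}
(a) The part of $x_k^{\otimes m}$ containing at least one factor $e_k$ is orthogonal to all earlier tensors. Hence $s_k^2\ge1-(1-r_k^2)^m$, which gives both claims.

(b) The tensor $t_k$ is orthogonal to all symmetric tensors on $U_{k-1}$, so the $t_k$ are mutually orthogonal. Contracting one slot of $f_k$ with $e_k$ gives $(r_k/s_k)x_k^{\otimes(m-1)}$. Therefore
\[
\|t_k\|^2=\frac{1+m\,r_k^2/s_k^2}{p}=\frac{1+\rho_k}p,
\]
and (b) follows from \eqref{eq:T0}.

(c) We have $\ip T{x_j^{\otimes m}\otimes e_k}=p^{-1}\ip{\nabla H(x_j)}{e_k}=E_*\ip{x_j}{e_k}+O(\eta)$, and $\ip{x_j}{e_k}=0$ for $j<k$. Also $f_k$ equals $x_k^{\otimes m}/s_k$ plus a combination of earlier tensors $x_j^{\otimes m}$, with coefficients bounded in terms of $n$ and $r$. Thus $\ip T{t_k}=E_*r_k/s_k+O_{n,r}(\eta)$. On the other hand, $\ip{T_0}{t_k}=c_k(1+\rho_k)/p=E_*r_k/s_k$. Hence $\ip{T-T_0}{T_0}=O_{n,r}(\eta)$.
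\end{proof}

\subsection{The counting bound}

The following is the form of \eqref{eq:complexity} that we use.

\begin{proposition}\label{prop:count}
There is $C_1=C_1(p)$ with the following property. Let $n\ge1$, $r\in(0,1/4]$ and $\varepsilon>0$ satisfy $C_1nr^6\le\varepsilon^2$. Then, for some $\eta>0$, with high probability at most $e^{N(\Sth-\varepsilon^2/10)}$ stationary points are the first point of an $r$-chain of $n$ points in $\M(\eta)$ with $\|T-T_0\|>\varepsilon$.
\end{proposition}

\begin{proof}
Call these stationary points \emph{bad}. For $n=1$ there are none if $\eta<\varepsilon$, so let $n\ge2$. Fix a small $\iota>0$. We choose $\nu>0$ small, then $b>0$ small in terms of $\nu$, then $\eta$ and $\kappa$ small in terms of $b$. All of them may depend on $n,r,\varepsilon,\iota$.

Let $Z(x_1)$ be the product surface measure of the set of $(x_2,\dots,x_n)$ such that
\begin{equation}\label{eq:Zdef}
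|g(x_k)|<b\ \text{ and }\ \frac r2<r_k<2r\ \ (k\ge2),\qquad \|T\|^2>\sum_{k=1}^n\frac{4\rho_k}{1+\rho_k}+\frac{\varepsilon^2}2 .
\end{equation}
We bound $Z$ from below at bad points, and then bound the mean of its sum over stationary points.

\emph{Lower bound.} Work on $\G(\kappa)$. Let $B(x)$ be the Hessian on the sphere, that is, the compression of $\nabla^2H(x)-pH(x)$ to $x^\perp$. By (G3) and \eqref{eq:Lambda}, for $x\in\M(\eta)$ and large $N$,
\begin{equation}\label{eq:det}
|\det B(x)|\le\det\big(B(x)^2+\nu^2\big)^{1/2}<e^{N(\Lambda+\iota)} .
\end{equation}
Consider the ellipsoid of vectors $w\perp x$ with $|(B(x)^2+\nu^2)^{1/2}w|\le(1-\nu)b$. On it $|w|\le b/\nu$, and the point $x'=\sqrt{1-|w|^2}\,x+w$ satisfies
\[
|g(x')|\le2\eta+|B(x)w|+C|w|^2<b,
\]
provided $b\le\nu^3/(4C)$ and $\eta\le\nu b/4$. The surface measure of the set of such $x'$ is at least the volume of the ellipsoid. By \eqref{eq:det}, this is at least $V_be^{-N(\Lambda+2\iota)}$, where $V_b$ is the volume of a ball of radius $b$ in $\mathbb R^{N-1}$.

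Let $x_1$ be bad, and move each of the points $x_2,\dots,x_n$ of its chain in this way. By (G1), the quantities $r_k$, $\rho_k$ and $\|T\|^2$ change by $O_{n,r}(b/\nu)$. By Lemma~\ref{lem:alg}(b,c), the new tuple satisfies \eqref{eq:Zdef}. Hence
\begin{equation}\label{eq:Zlow}
Z(x_1)\ge\big(V_b\,e^{-N(\Lambda+2\iota)}\big)^{n-1}.
\end{equation}

\emph{Mean.} Let $\mathcal Z$ be the sum of $Z(x_1)$ over the stationary points with $|\det B(x_1)|<e^{N(\Lambda+\iota)}$. This weight is lower semicontinuous, so the weighted Kac--Rice formula \cite[Ch.~6]{AW} applies. The vector $g(x_1)$ has covariance $(p/N)\,{\rm Id}$ on $x_1^\perp$, and therefore
\[
\mathbb E\,\mathcal Z\le e^{N(\Lambda+\iota)}\Big(\frac{N}{2\pi p}\Big)^{\frac{N-1}2}\int dx_1\cdots dx_n\;\mathbb P\big(\eqref{eq:Zdef}\text{ holds}\,\big|\,g(x_1)=0\big).
\]

Fix $x_1,\dots,x_n$. The components of the vectors $g(x_k)$ orthogonal to $U_n$ are independent of $T$. In each of the $N-n$ orthogonal directions they form an independent Gaussian vector with covariance $(p/N)\big(\ip{x_j}{x_k}^m\big)_{jk}$. The determinant of this matrix is $\prod_k(ps_k^2/N)$. Given $g(x_1)=0$, the probability that $|g(x_k)|<b$ for all $k\ge2$ is thus bounded, independently of $T$, by
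\[
e^{o(N)}\prod_{k\ge2}V_b\Big(\frac N{2\pi p\,s_k^2}\Big)^{N/2}.
\]
Under the same conditioning, $\sqrt N\,T$ is a standard Gaussian vector in a space of dimension at most $n^p$. So $\|T\|^2>y$ has probability at most $e^{-Ny/2+o(N)}$, uniformly for bounded $y$.

Finally, write $x_k=u_k+r_ke_k$ with $u_k\in U_{k-1}$. After integration over $e_k$, the surface measure becomes
\[
e^{o(N)}\Big(\frac{2\pi e\,r_k^2}N\Big)^{N/2}du_k ,
\]
where $u_k$ ranges over a bounded set of fixed dimension.

\emph{Conclusion.} Divide $\mathbb E\,\mathcal Z$ by the right-hand side of \eqref{eq:Zlow}. The factors $V_b$ cancel. Since $e^{2\Lambda}=e\,pm$, the $k$-th point contributes $e^{N\psi(\rho_k)/2}$, where
\[
\psi(\rho)=\log\rho+2-\frac{4\rho}{1+\rho}.
\]
The expected number of bad points on $\G(\kappa)$ is therefore at most
\[
\exp\Big\{N\Big[\frac12\psi(m)+\frac{n-1}2\sup_{\rho\le1+Cr^2}\psi(\rho)-\frac{\varepsilon^2}4+2n\iota\Big]+o(N)\Big\},
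\]
where we used Lemma~\ref{lem:alg}(a).

Now $\psi(m)=2\Sth$, $\psi(1)=0$ and $\psi'(\rho)=(\rho-1)^2/[\rho(1+\rho)^2]\ge0$. So the supremum is at most $Cr^6$. For $C_1$ large and $\iota$ small, the bracket is at most $\Sth-\varepsilon^2/8$. Markov's inequality concludes the proof.
\end{proof}

\section{Overlaps along a channel: proof of Theorem \ref{th:tree}}\label{app:tree}

\subsection{The vectors at which $T_0$ reaches the threshold}

The next lemma is deterministic. In it $\circ$ denotes the entrywise product of matrices, and $\preceq$ the positive semidefinite order.

\begin{lemma}\label{lem:rigid}
Consider a sequence of $r$-chains, of arbitrary lengths, with $r\to0$. For each of them let $y_1,y_2,y_3$ be vectors of norm at most one in its span. Suppose that, along the sequence,
\[
\ip{y_i}{y_j}\to q_{ij},\qquad q_{ii}=1,\qquad \ip{y_i}{x_1}\to a_i>0,\qquad\liminf T_0(y_i)\ge E_* .
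\]
Then $R_{ij}=q_{ij}/(a_ia_j)$ satisfies $R_{ij}\ge1$ and $R_{12}\ge\min\{R_{13},R_{23}\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an inequality for the chain.} Define $\mathbf a_k,\mathbf b_k\in\mathbb R^3$ by $\mathbf a_{k,i}=\ip{y_i}{e_k}$ and $\mathbf b_{k,i}=\ip{y_i^{\otimes m}}{f_k}$, so that
\[
T_0(y_i)=\sum_kc_k\mathbf a_{k,i}\mathbf b_{k,i}.
\]
Put $Q_k=\sum_{l\le k}\mathbf a_l\mathbf a_l^{\sf T}$ and $F_k=\sum_{l\le k}\mathbf b_l\mathbf b_l^{\sf T}$. Let $P_k$ be the orthogonal projection on $U_k$.

For a unit vector $\beta\in\mathbb R^3$ let $\Phi=\sum_i\beta_i(P_ky_i)^{\otimes m}$. Then $\beta^{\sf T}F_k\beta$ is the squared norm of the projection of $\Phi$ on the span of $f_1,\dots,f_k$, while $\|\Phi\|^2=\beta^{\sf T}Q_k^{\circ m}\beta$. Hence $F_k\preceq Q_k^{\circ m}$, with equality for $k=1$.

For $k\ge2$ we can say more. The part of $\Phi$ with at least two factors $e_k$ is orthogonal to $f_1,\dots,f_{k-1}$, and its inner product with $f_k$ is $O(r^2/s_k)=O(r)$. Bounding the projection of the remaining part of $\Phi$ by its norm gives
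\[
F_k\preceq Q_{k-1}^{\circ m}+m\,Q_{k-1}^{\circ(m-1)}\circ\mathbf a_k\mathbf a_k^{\sf T}+Cr\,{\rm Id}.
\]
Take a convex combination of this with $F_{k-1}\preceq Q_{k-1}^{\circ m}$ and use the Schur product theorem. For $\theta\in[0,1]$ we get
\begin{equation}\label{eq:interp}
F_{k-1}+\theta\,\mathbf b_k\mathbf b_k^{\sf T}\preceq\big(Q_{k-1}+\theta\,\mathbf a_k\mathbf a_k^{\sf T}\big)^{\circ m}+Cr\,{\rm Id}.
\end{equation}

\emph{Step 2: passage to the limit.} For $k\ge2$ let $\mathbf u_k=(\mathbf a_k,\,c_k\mathbf b_k/\sqrt p)\in\mathbb R^6$. Interpolate linearly between the partial sums of the matrices $\mathbf u_k\mathbf u_k^{\sf T}$, starting from $0$. Use the trace as the parameter $s$. The total trace is at most $6$, and we extend the path as a constant up to $s=6$.

These paths are uniformly Lipschitz. Along a subsequence they converge to a Lipschitz path $M(s)$ with $M'\succeq0$ almost everywhere. Write
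\[
M(s)=\begin{pmatrix}Q(s)-Q(0)&G(s)\\ G(s)^{\sf T}&F(s)-F(0)\end{pmatrix},\qquad Q(0)=(a_ia_j)_{ij},\quad F(0)=Q(0)^{\circ m}.
\]
Since $0\le c_k\le\sqrt p$, the bound \eqref{eq:interp} and the hypotheses give
\begin{equation}\label{eq:limit}
F(s)\preceq Q(s)^{\circ m},\qquad Q(6)=(q_{ij}),\qquad \sqrt p\,G_{ii}(6)\ge E_*(1-a_i^p).
\end{equation}

\emph{Step 3: the case of equality.} Fix $i$ and define
\[
\omega_i=\sqrt m\,Q_{ii}^{(m-1)/2}>0,\qquad D_i=Q_{ii}^m-F_{ii}\ge0,\qquad \Delta_i=\omega_iQ_{ii}'+\frac{F_{ii}'}{\omega_i}-2G_{ii}' .
\]
We have $D_i(0)=0$, and $\Delta_i\ge0$ because $M'\succeq0$. Substitute $F_{ii}'=\omega_i^2Q_{ii}'-D_i'$ and integrate by parts:
\[
2G_{ii}(6)=2\int_0^6\omega_iQ_{ii}'\,ds-\frac{D_i(6)}{\omega_i(6)}-\int_0^6\frac{D_i\,\omega_i'}{\omega_i^2}\,ds-\int_0^6\Delta_i\,ds .
\]
The first integral satisfies
\[
\sqrt p\int_0^6\omega_iQ_{ii}'\,ds=\sqrt{pm}\int_{a_i^2}^1z^{(p-2)/2}dz=E_*(1-a_i^p).
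\]
By \eqref{eq:limit}, the three nonnegative terms that are subtracted must all vanish. So $\Delta_i=0$ and $D_i\omega_i'=0$ almost everywhere. As $m\ge2$, almost everywhere on $\{D_i>0\}$ we have $Q_{ii}'=0$, and hence $D_i'=-F_{ii}'\le0$. Since $D_i(0)=0$, this forces $D_i\equiv0$.

The matrix $Q^{\circ m}-F$ is now positive semidefinite with zero diagonal, so $F=Q^{\circ m}$. Let $\mathbf 1_i$ be the coordinate vectors of $\mathbb R^3$. The identity $\Delta_i=0$ says that $(\omega_i\mathbf 1_i,-\mathbf 1_i)$ lies in the kernel of $M'$. Applying this to $i$ and to $j$ gives $F_{ij}'=\omega_i\omega_jQ_{ij}'$. Comparing with the derivative of $F_{ij}=Q_{ij}^m$, we find
\begin{equation}\label{eq:frozen}
\Big[Q_{ij}^{m-1}-(Q_{ii}Q_{jj})^{(m-1)/2}\Big]Q_{ij}'=0\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 4: branching times.} The matrix $R(s)=\big(Q_{ij}(s)/(a_ia_j)\big)_{ij}$ is nondecreasing for $\preceq$, and all entries of $R(0)$ equal one. So $d_{ij}(s)^2=R_{ii}(s)+R_{jj}(s)-2R_{ij}(s)$ is nondecreasing and starts from $0$. For each $s$, the numbers $d_{ij}(s)$ satisfy the triangle inequality. Let $s_{ij}$ be the last time at which $d_{ij}=0$. Then $s_{12}\ge\min\{s_{13},s_{23}\}$.

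Suppose that the $2\times2$ block of $R(s)$ indexed by $i\neq j$ is singular. It dominates the corresponding block of $R(0)$, so its kernel is spanned by $(1,-1)$, and $d_{ij}(s)=0$. For $s>s_{ij}$ we therefore have $Q_{ij}^2<Q_{ii}Q_{jj}$, and \eqref{eq:frozen} shows that $R_{ij}$ is constant there. At $s=s_{ij}$ the four entries of the block are equal. Hence
\[
R_{ij}(6)=R_{ii}(s_{ij})=R_{jj}(s_{ij})\ge1 .
\]
If $s_{12}\ge s_{13}$, then $R_{12}(6)=R_{11}(s_{12})\ge R_{11}(s_{13})=R_{13}(6)$. The case $s_{12}\ge s_{23}$ is symmetric.
\end{proof}

\subsection{From three points to a path}

\begin{lemma}\label{lem:path}
Given $\alpha\in(0,1]$, $L$ and $\tau$, there is $\varepsilon>0$ with the following property. Let $x(t)$ be a path on a unit sphere, of any dimension, satisfying \eqref{eq:holder}. Suppose that there is an $r$-chain with $r\le\varepsilon$ and $x_1=x(0)$ such that, for all $t$,
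\[
|x(t)-Px(t)|\le\varepsilon,\qquad T_0(Px(t))\ge E_*-2\varepsilon,
\]
where $P$ projects on the span of the chain. Then (i), (ii) and (iii) of Theorem~\ref{th:tree} hold for this path.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of paths with $\varepsilon\to0$ for which the same one of the three statements fails. By \eqref{eq:holder} their overlap functions are equicontinuous, so a subsequence converges uniformly to some $q(s,t)$. It suffices to show that this limit satisfies the statement with $\tau=0$.

Let $a(t)=q(0,t)$, and let $\mathcal I$ be the largest interval containing $0$ on which $a>0$. Apply Lemma~\ref{lem:rigid} to the projections of any three points of the paths with times in $\mathcal I$. It shows that $R(s,t)=q(s,t)/(a(s)a(t))$ satisfies
\begin{equation}\label{eq:ultra}
R(s,t)\ge1,\qquad R(s,u)\ge\min\{R(s,t),R(t,u)\}.
\end{equation}
So $d=-\log q$ is finite on $\mathcal I\times\mathcal I$, its products are $(s|t)=\frac12\log R(s,t)$, and \eqref{eq:tree} holds.

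Taking $u=s$ in \eqref{eq:ultra} gives $R(s,s)\ge R(s,t)$. Together with \eqref{eq:ultra}, this yields $(s|u)+(t|t)\ge(s|t)+(t|u)$, which is the triangle inequality for $d$. By \eqref{eq:holder},
\begin{equation}\label{eq:dholder}
d(s,t)\le L^2|s-t|^{2\alpha}\qquad\text{whenever }L^2|s-t|^{2\alpha}\le1 .
\end{equation}
Hence $d(0,\cdot)$ is bounded on $\mathcal I$. Thus $a$ is bounded away from zero there, and $\mathcal I=[0,1]$. This proves (i).

If $\alpha>1/2$, summing \eqref{eq:dholder} over finer and finer partitions gives $d\equiv0$. This proves (ii).

For (iii), let $s\le t$. Iterate \eqref{eq:ultra} over finer and finer partitions of $[s,t]$. By uniform continuity,
\[
R(s,t)\ge\min_{u\in[s,t]}R(u,u)=\min_{u\in[s,t]}a(u)^{-2}=R(s,s),
\]
where the last step uses that $a$ is non-increasing. The reverse inequality was noted above. So $q(s,t)=a(t)/a(s)$, which is multiplicative.
\end{proof}

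\subsection{Proof of Theorem \ref{th:tree}}

Take $\varepsilon$ from Lemma~\ref{lem:path}. For $r>0$ put $n_0=1+(L/r)^{1/\alpha}$. Since $\alpha>1/6$, we can fix $r\le\min\{\varepsilon,1/4\}$ with $C_1n_0r^6\le\varepsilon^2$ and $C_0r\le\varepsilon/2$. Choose $\eta\le\varepsilon/2$ so small that Proposition~\ref{prop:count} applies for every $n\le n_0$. With high probability, (G1) holds and at most $e^{N(\Sth-\varepsilon^2/11)}$ stationary points are bad for some $n\le n_0$.

Let $x(t)$ be a path as in the theorem whose starting point is not one of these. Put $x_1=x(0)$. Given $x_1,\dots,x_k$, let $x_{k+1}$ be the first later point of the path at distance $r$ from their span, and stop if there is none. Consecutive points are at distance at least $r$, so by \eqref{eq:holder} the procedure stops at some $n\le n_0$.

We obtain an $r$-chain in $\M(\eta)$ whose span is within $r$ of every point of the path. Its first point is not bad, so $\|T-T_0\|\le\varepsilon$. Therefore
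\[
T_0(Px(t))\ge H(Px(t))-\varepsilon\ge E_*-\eta-C_0r-\varepsilon\ge E_*-2\varepsilon .
\]
Lemma~\ref{lem:path} concludes the proof. \qed

\section{Sequences of saddles: proof of Corollary \ref{cor}}\label{app:cor}

Along a gradient line $\dot x=g(x)$ we have $\frac{d}{dt}H=|g|^2$. By (G1) we also have $\big|\frac d{dt}|g|^2\big|\le C|g|^2$. The gradient vanishes at the ends of the line, so everywhere on it
\[
|g|^2\le C|\Delta H|,
\]
where $\Delta H$ is the barrier of that line.

For (a), a route with barriers at most $w$ is thus a connected subset of $\D(\delta,\sqrt{Cw})$. Apply Theorem~\ref{th:deep} with radius $\min\{r,r_0\}$.

For (b), the route lies in $\M(C\sqrt w)$ when $w\le1$. Parametrized at constant speed on $[0,1]$, it satisfies \eqref{eq:holder} with $\alpha=1$. Apply Theorem~\ref{th:tree}(ii).

For (c), we use the following fact \cite[Ch.~4]{YC}. Two points in the same connected component of a semialgebraic subset of the unit ball of $\mathbb R^k$ can be joined, within that subset, by a curve of bounded length. The bound depends only on $k$ and on the number and degrees of the defining polynomials. The intersection of $\M(\eta)$ with a $k$-dimensional subspace is defined by one equation of degree $2$ and one inequality of degree $2p-2$. So every point of the path in (c) is joined to its start by a path in $\M(\eta)$ of length at most $L(k,p)$, a bound that does not depend on $\eta$ or $N$. Theorem~\ref{th:tree}(ii) applies again. \qed

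\end{document}
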